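# GARD Needs $(p\log n)^{3/5}n^{2/5}$ Inliers: The Limit of Every Stopping Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy algorithm for robust de-noising (GARD) repeatedly deletes the observation with the largest least squares residual. Residual ratio thresholding (RRT-GARD) runs it to the end and selects an iterate without using noise statistics. The guarantees given for RRT-GARD cover fewer than $n^{2/3}$ outliers among $n$ observations. This article determines how many outliers GARD can withstand under any stopping rule, for a Gaussian design with $p\le n^{1-\varepsilon}$ predictors and Gaussian outliers. The threshold for the number of *inliers* is $m_*=(p\log n)^{3/5}n^{2/5}$. Above this order, GARD deletes every outlier while keeping almost every inlier, and RRT-GARD does not break down. Below it, every iterate of GARD breaks down. In the noiseless problem GARD therefore needs polynomially fewer inliers than any convex M-estimator, and polynomially more than the best known efficient algorithm.

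## I. Introduction

Kallummil and Kalyani [1] proposed to run GARD [2] for $n-p-1$ iterations and then to search its path for the *minimal superset*, the first set of deleted observations that contains all outliers. They note that the range of problem sizes covered by their conditions has not been characterized. A better stopping rule or a better analysis can help only as long as the path contains a minimal superset. This article finds where that ceases to be the case.

### A. Notations

Throughout, $\varepsilon>0$ is fixed, $1\le p\le n^{1-\varepsilon}$ and $n\to\infty$. The abbreviation w.h.p. means with probability tending to one. Positive constants $c,C$ depend only on $\varepsilon$ and may change between occurrences. Norms are Euclidean or operator norms. The matrix $X_E$ consists of the rows $x_i^T$, $i\in E$, and $Z$ is standard normal. Set
$$L=\log n,\quad v=L^{-1/2},\quad t_*=(pL/n)^{1/5},\quad m_*=nt_*^3,\quad \theta=vt_* .$$
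Then $\sqrt{pnt_*}=vm_*$ and $m_*\theta^2=p$.

### B. Linear regression with Gaussian outliers

The model is
$$y=X\beta+w+g_{out},\qquad g_{out}=\tau e. \tag{1}$$
The entries of $X\in\mathbb R^{n\times p}$ are independent $\mathcal N(0,1)$, and $w\sim\mathcal N(0,\sigma^2I)$. On a fixed unknown set of $k_g\ge1$ outliers, the $e_i$ are independent $\mathcal N(0,1)$. On the $m=n-k_g$ inliers, $e_i=0$. The variables $X,w,e$ are independent. An estimator *breaks down* if its error is unbounded as the outlier scale $\tau$ tends to infinity.

### C. Prior art

The guarantees in [1], [2] require $\delta_{k_g}^2<g_{min}/(2\|g_{out}\|)$. Here $g_{min}$ is the smallest outlier magnitude, and $\delta_{k_g}$ is the largest cosine between $\mathrm{span}(X)$ and a $k_g$-sparse vector. Since $\delta_{k_g}^2\ge k_g/n$ and $g_{min}\le\|g_{out}\|/\sqrt{k_g}$, this forces $k_g<(n/2)^{2/3}$.

Restricted isometry analyses of orthogonal matching pursuit [3] are uniform over sparse vectors, so they cannot pass $k_g=n/2$. The analyses of hard thresholding and iterative trimming in [4]–[6] need an inlier fraction that is constant or decays at most logarithmically.

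Huber regression works with about $\sqrt{pn}$ inliers [7]. The closest work is that of Compton and Schramm [8], who call (1) with $w=0$ *planted linear regression*. Up to logarithmic factors, they prove that convex M-estimators fail to recover $\beta$ below $\sqrt{pn}$ inliers. They also give an efficient algorithm for $p^{3/4}n^{1/4}$ inliers and a nearly matching statistical query lower bound. Their algorithm can revisit observations, whereas a deletion by GARD is final.

### D. Contribution of this article

We prove that the GARD path contains a minimal superset w.h.p. if $m/m_*\to\infty$, and contains none w.h.p. if $m/m_*\to0$. The two statements match in the logarithmic factor and include fixed $p$. RRT-GARD attains this threshold, so no stopping rule improves on it in order, even one that knows $\beta$. Up to logarithms, $m_*$ is smaller than the convex threshold by $(n/p)^{1/10}$ and larger than the threshold of [8] by $(n/p)^{3/20}$.

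The proofs use several known ideas. The truncated quadratic criterion below is that of skipped means and mode regression [9], [10], and the exponent $1/5$ is familiar from mode estimation [11]. We use the Rademacher–Menshov dyadic argument, the identification of a curve through an energy inequality [12], and a switching argument based on Kac's pair rotations.

### E. Organization of this article

Section II describes GARD. Section III develops properties of its path. Section IV states the main results. The longer proofs are in the appendices.

## II. The GARD Path

Let $A^0=[n]$ and $r_i(b)=y_i-x_i^Tb$. At iteration $k$, GARD computes the least squares fit $b^k$ on the active set $A^k$ and deletes an index attaining
$$R^k=\max_{i\in A^k}|r_i(b^k)|.$$
The path ends when $R^k=0$, at the latest at $k=n-p$. The first $k$ for which $A^k$ contains no outlier is $k_{min}$.

Write $n_k=n-k$ and $G_k=X_{A^k}^TX_{A^k}$, and let $\mathrm{RSS}_k$ be the residual sum of squares on $A^k$. For $k<l$ and $D=A^k\setminus A^l$, the normal equations give
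$$\begin{aligned}G_l(b^l-b^k)&=-X_D^Tr_D(b^k),\\ \mathrm{RSS}_k-\mathrm{RSS}_l&=\|r_D(b^k)\|^2+(b^l-b^k)^TG_l(b^l-b^k).\end{aligned}\tag{2}$$

RRT-GARD returns the last $k\le n-p-1$ with $(\mathrm{RSS}_k/\mathrm{RSS}_{k-1})^{1/2}\le\Gamma^\alpha_{RRT}(k)$. We use only that these deterministic thresholds are positive.

Until Section IV-C, and in the appendices, we study the *noiseless problem* $w=0$. By equivariance we take $\beta=0$ and $\tau=1$, so that $y=e$.

**Remark 1.** Almost surely, every set of at least $p$ observations that contains an outlier has a nonzero fit. If it has more than $p$ elements, its residuals also have distinct nonzero magnitudes. Indeed, the coefficients of that outlier's response in the fit, in $r_i$ and in $r_i\pm r_j$ are rational functions of $X$ that do not vanish identically.

## III. Properties of the GARD Path

### A. Levels and stale observations

For $H\subset\mathbb R^{p+1}$, let $\#H$ count the observations $(x_i,e_i)$ in $H$, and let $\mu H=\mathbb E\#H$. Define the slab $B(b,t)=\{(x,e):|e-x^Tb|\le t\}$. With $q(t)=\mathbb E[Z^2;|Z|\le t]$, put
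$$N(t)=m+k_g\mathbb P(|Z|\le t),\quad \kappa(t)=m+k_gq(t),\quad F(t)=\sqrt{pN(t)},\quad \rho=k_g\sqrt{2/\pi}.$$
Note that $q(t)\asymp\min(t,1)^3$ and $\kappa\le N$. Conditioning on $x$ gives
$$\mu\big(B(b,t)\cap\{x\in H'\}\big)\le N(t)\,\mathbb P(x\in H'). \tag{3}$$
For outliers alone, (3) holds with $\rho t$ in place of $N(t)$.

With $\psi_t(r)=r\mathbf 1_{\{|r|\le t\}}$, define
$$\Phi(b,t)=\sum_i\big(t^2-r_i(b)^2\big)_+=\int_0^t2u\,\#B(b,u)\,du,$$
$$S(b,t)=\tfrac12\nabla_b\Phi=\sum_ix_i\psi_t(r_i(b)),\qquad \xi(t)=S(0,t).$$
A bar denotes expectation at fixed $b$. Gaussian conditioning gives
$$\bar S(b,t)=-\Big[k_gq\big(t/\sqrt{1+\|b\|^2}\big)+mq(t/\|b\|)\Big]b. \tag{4}$$
The bracket is at most $\kappa(t)$, and it is at least $c\kappa(t)$ when $\|b\|\le t$. Hence
$$c\kappa(t)\min(\|b\|,t)^2\le\bar\Phi(0,t)-\bar\Phi(b,t)\le\kappa(t)\|b\|^2. \tag{5}$$

We index the path by a decreasing *level* $t$. Let $k(t)=\min\{k:R^k\le t\}$, $A_t=A^{k(t)}$ and $b_t=b^{k(t)}$. All active observations lie in $B(b_t,t)$. Call an observation *stale* if it lies in this slab but has already been deleted, and let $K(t)$ count the stale observations. Finally, put
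$$V(t)=t^2|A_t|-\mathrm{RSS}_{k(t)},\qquad \Delta(t)=\Phi(b_t,t)-V(t)=\sum_{i\text{ stale}}\big(t^2-r_i(b_t)^2\big),$$
$$\Psi(t)=\Delta(t)+\bar\Phi(0,t)-\bar\Phi(b_t,t)\ge\Delta(t)\ge0.$$

### B. Uniform estimates

**Lemma 1.** The following hold w.h.p.

(a) $\|X_E\|^2\le C(p+|E|L)$ for every $E$. Also $R^0\le L$, $\|b^0\|^2\le pL/n$, and every outlier has $|e_i|\ge n^{-5/4}$.

(b) If $H$ is an intersection of $J$ half-spaces, slabs or complements of slabs, then
$$|\#H-\mu H|\le C\big(\sqrt{pJL\,\mu H}+pJL\big).$$
This also holds for inliers alone and for outliers alone.

(c) For $n^{-2}/2\le t\le L$ and $\|b\|\le tL^{-1/3}$,
$$\|S(b,t)-\bar S(b,t)-\xi(t)\|\le t\big(L^{-1/7}F(t)+pL^2\big).$$

The remaining lemmas of this section hold on this event.

**Lemma 2.** Let $k'\le k''$, $D=A^{k'}\setminus A^{k''}$ and $G_{k''}\succeq gI$. Put $\Lambda=\|X_D\|(\mathrm{RSS}_{k'}-\mathrm{RSS}_{k''})^{1/2}/g$. Then $\|b^k-b^l\|\le\Lambda$ for $k,l\in[k',k'']$. For all but $p$ indices $i\in[n]$,
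$$\max_{k'\le k\le k''}|x_i^T(b^k-b^{k'})|\le CL^{3/2}\Lambda .$$

### C. Regular steps

Let $\delta=L^{-20}$. The *grid* consists of the levels $L(1-\delta)^j$, down to the first one below $n^{-2}$. A *step* $[t,s]$ joins consecutive grid points. There are at most $3L^{21}$ steps. A step is *regular* if
$$|A_s|\ge p/\delta,\qquad |A_t|\ge(1-C\delta)|A_s|,\qquad G_{k(t)}\succeq c|A_s|I.$$

**Lemma 3.** (a) On a regular step, $\|b^k-b^l\|\le\delta Ls$ for $k,l\in[k(s),k(t)]$. Apart from $p$ *exceptional* indices, $|x_i^T(b^k-b_s)|\le\delta L^3s$ for all such $k$.

(b) If $N(t)\ge pn^c$ and $\Psi(t)\le n^{-c}t^2N(t)$, the step is regular and $|A_t|\ge(1-C\delta)N(t)$.

(c) The step is also regular if $\rho t\ge pn^c$, $V(t)\ge(1-n^{-c})\frac23\rho t^3$, and each of $B(b_s,s)$ and $B(b_t,t)$ contains at most $n^{-c}\rho t$ inliers.

Lemmas 1–3 are proved in Appendix A.

### D. Energy and speed

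In the next two lemmas, $N\ge pn^c$ at all levels concerned.

**Lemma 4.** For any levels $t<s$,
$$\Psi(t)\le\Psi(s)+Cs^2\sqrt L\,F(s). \tag{6}$$
On a regular step $[t,s]$, for $u\in[t,s]$ and with $\mathcal E=\delta s^2L^{-8}F(s)$,
$$\begin{aligned}\Delta(t)-\Delta(u)+\int_t^u2u'K(u')\,du'\le{}&\Phi(b_t,t)-\Phi(b_u,t)+\mathcal E\\&+\int_t^u2u'\big[\mu B(b_{u'},u')-\mu B(b_u,u')\big]du',\end{aligned}\tag{7}$$
$$\Psi(t)-\Psi(u)+\int_t^u2u'K(u')\,du'\le(\Phi-\bar\Phi)(b_t,t)-(\Phi-\bar\Phi)(b_u,t)+\mathcal E. \tag{8}$$

**Lemma 5.** Let $\lambda(u)=(\log(N(u)/p)+60\log L)^{1/2}$, so that $\lambda(u)\le C/v$.

(a) $\|S(b_u,u)\|\le u\big(\lambda(u)K(u)+L^{-8}F(u)\big)$.

(b) Let $0<\gamma<1$. Suppose that every step $[t,s]$ with $s>u$ is regular and satisfies $\lambda(u)\|b_s-b_u\|\le s-u+\gamma u-2\delta L^3s$. Then
$$\Delta(u)\le2\gamma u^2K(u)+L^{-8}u^2F(u).$$

(c) Suppose $k_g\ge n/2$. Let $[t,s]$ be a step with $s\le1$, $\|b_t\|\le1/L$ and $\Delta(t)\le\eta nt^3$, where $p/(nt)\le\eta\le n^{-c}$. Then
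$$\|b_t-b_s\|\le\Big(1+\frac{C\log L}{L}\Big)\frac{s-t}{\sqrt{2\log(1/\eta)}}.$$

Lemmas 4 and 5 are proved in Appendix B.

These lemmas suggest where the threshold lies. The fit is drawn toward the zero of $S(b,t)\approx\xi(t)-\kappa(t)b$, at a speed of order $v$ per unit of level. It can arrive at the origin only if it stays within about $vt$ of it. The target has norm about $\sqrt{pnt^3}/(m+nt^3)$, which is below $vt$ for all $t$ when $m\gtrsim m_*$.

## IV. Theoretical Analysis of GARD With Any Stopping Rule

### A. Above the threshold

**Theorem 1.** In the noiseless problem, if $m/m_*\to\infty$, then w.h.p. $k_{min}$ is finite and $A^{k_{min}}$ contains $(1-o(1))m$ inliers.

This follows from the next lemma, which is also used for the lower bound. Put
$$Q=v\kappa/F,\qquad \omega=\min(L^4,Q^{1/2}),\qquad h=\omega vF.$$

**Lemma 6.** Let $T$ be a grid point. Suppose that $m/m_*\to\infty$ or $T/t_*\to\infty$. Then $\min_{[T,L]}Q\to\infty$. W.h.p. all steps in $[T,L]$ are regular, and at every grid point $t\ge T$,
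$$\Psi(t)\le t^2h(t),\qquad\|b_t\|\le CvtQ(t)^{-1/4}.$$

Both statements are proved in Appendix C.

### B. Below the threshold

**Theorem 2.** In the noiseless problem, if $m/m_*\to0$, then w.h.p., for every $k\le n-p$, the set $A^k$ contains an outlier and $b^k\ne\beta$.

The proof, in Appendix F, combines three lemmas. The first shows that the fit escapes from $\beta$.

**Lemma 7.** Suppose $m/m_*\to0$. Let $M=\min(\log L,\log(m_*/m))$, and let $t_1$ be the grid point nearest $t_*/L^2$. W.h.p. all steps in $[t_1,L]$ are regular, $\|b_s-b_{t_1}\|\le Cvs$ for all grid points $s\ge t_1$, and
$$V(t_1)\ge(1-n^{-c})\tfrac23\rho t_1^3,\qquad \theta/M^2\le\|b_{t_1}\|\le CM\theta.$$

The second forces the residuals to keep shrinking, which prevents the fit from returning.

**Lemma 8.** Fix $c_0>0$. On the event of Lemma 1, suppose $G_l\succeq c_0n_lI$ for all $l\le k$, and $n_k\ge c_0p(n/p)^{1/5}$. Then
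$$\mathrm{RSS}_k\le(\tfrac13+n^{-c})\,n_ku^2\qquad\text{for all }u\ge\max(R^k,1/n).$$

Uniform estimates are too weak once only $O(p)$ observations remain. The third lemma covers this part of the path. Call an outlier $j$ *$k$-deep* if $|r_j(b^l)|<R^l/3$ for all $l<k$.

**Lemma 9.** For deterministic $k\le n-p$, let $I_k$ be the number of inliers in $A^k$, with $I_k=0$ if the path has ended earlier. Then
$$\mathbb E\Big[I_k\sum_{j\ k\text{-deep}}|e_j|\Big]\le\frac{Cmn_k^2}{k_g}.$$

Lemma 7 is proved in Appendix D, and Lemmas 8 and 9 in Appendix E.

### C. Breakdown of RRT-GARD

**Theorem 3.** Consider (1) with any $\sigma\ge0$.

(a) If $m/m_*\to\infty$, then w.h.p., for all sufficiently large $\tau$, RRT-GARD returns a least squares fit to inliers only, and its output does not depend on $\tau$.

(b) If $m/m_*\to0$, then w.h.p. $\min_{k\le n-p}\|b^k-\beta\|\to\infty$ as $\tau\to\infty$.

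*Proof.* The deletions are those made on the response $e+w/\tau$. By Remark 1, for large $\tau$ they agree with the noiseless deletions as long as an outlier is active.

In case (a), Theorem 1 gives $k_{min}\le n-p-1$. The residual ratio at $k_{min}$ is $O(1/\tau)$, so RRT-GARD selects some $k\ge k_{min}$. The later iterations involve only inliers. In case (b), $(b^k-\beta)/\tau$ converges to the noiseless error, which is nonzero by Theorem 2. ∎

## V. Conclusions and Future Directions

For Gaussian designs and outliers, GARD withstands $n-m$ outliers down to $m$ of order $(p\log n)^{3/5}n^{2/5}$ and no further. Knowledge of the noise statistics does not change this order. The results are asymptotic. They concern the removal of all outliers, and they do not assert that RRT selects $k_{min}$ exactly. It remains open whether the transition has a sharp constant as $p\to\infty$, and where it lies when $p$ is proportional to $n$.

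## Appendix A: Proofs of Lemmas 1–3

**Lemma 1.** Part (a) follows from standard Gaussian bounds and a union bound over $E$.

For (b), we use the relative deviation inequalities [13, Thm. 5.1]. For a class with growth function $\Pi$, they give $|\#H-\mu H|\le C(\sqrt{\ell\mu H}+\ell)$ with probability $1-\alpha$, where $\ell=\log(8\Pi(2n)/\alpha)$. Here $\Pi(2n)\le n^{CpJ}$. Apply this to inliers and outliers separately with $\alpha=n^{-J}$.

For (c), we combine [14, Cor. 5.1] with Talagrand's inequality [15]. Suppose a VC-subgraph class of index $O(p)$ has envelope $\mathsf F\le U$, and $\sup\mathbb Ef^2\le\varsigma^2\le\mathbb E\mathsf F^2$. Then for $n'$ i.i.d. points, with probability $1-L^{-2}$,
$$\sup_f\Big|\sum(f-\mathbb Ef)\Big|\le C(\varsigma\sqrt{n'\ell}+U\ell),\qquad \ell=\log L+p\log\big(C\sqrt{\mathbb E\mathsf F^2}/\varsigma\big).$$

Fix one of the two groups and a dyadic range $t\in[t',2t']$. Let $P_0=\mathbb P(|e|\le t')$ in that group, and let $\chi$ denote clipping to $[-L,L]$. For unit $\hat u$ and $\|b\|\le2t'L^{-1/3}$, take
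$$f=\chi(\hat u^Tx)\,[\psi_t(e-x^Tb)-\psi_t(e)]\,\mathbf 1_{\{|e|\le4Lt'\}}.$$
The subgraphs are described by a bounded number of bounded-degree polynomial inequalities in $O(p)$ parameters, so the index is $O(p)$ [16]. The envelope $4Lt'\mathbf 1_{\{|e|\le4Lt'\}}$ has second moment at most $CL^3t'^2P_0$.

Separating the cases in which both or only one of $e$ and $e-a$ lie in $[-t,t]$ gives
$$\mathbb E_e[\psi_t(e-a)-\psi_t(e)]^2\le CP_0t|a|.$$
We may therefore take $\varsigma^2=CP_0t'^2L^{-1/3}$. The supremum is then at most $Ct'\big(L^{-1/6}\sqrt{\log L}\,F(t')+pL\log L\big)$. There are $O(L)$ ranges, so this holds w.h.p. for all of them.

The truncations matter only where $|\hat u^Tx|>L$ or $|x^Tb|>L\|b\|$. This set has $\mu$-measure at most $4ne^{-L^2/2}$, so its contribution to the expectation is negligible. By (b) it contains at most $CpL$ observations, and by (a) they contribute at most $CtpL^{3/2}$. ∎

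**Lemma 2.** By (2), for $k'\le k<l\le k''$,
$$\|b^l-b^k\|^2\le\|X_D\|^2(\mathrm{RSS}_k-\mathrm{RSS}_l)/g^2.$$
Hence the squared increments over disjoint intervals sum to at most $\Lambda^2$. Each interval $[k',k)$ is a union of dyadic intervals, with at most one of each of $CL$ lengths. For every $E$ with $|E|=p$, it follows that
$$\Big(\sum_{i\in E}\max_k|x_i^T(b^k-b^{k'})|^2\Big)^{1/2}\le CL\|X_E\|\Lambda\le CL^{3/2}\sqrt p\,\Lambda.$$
Take for $E$ the $p$ indices with the largest maxima. ∎

**Lemma 3.** On a regular step, $D=A_s\setminus A_t$ satisfies $\|X_D\|^2\le C\delta L|A_s|$ and $\|r_D(b_s)\|^2\le C\delta|A_s|s^2$. By (2), RSS drops by at most $C\delta|A_s|s^2$. Thus $\Lambda\le C\delta\sqrt L\,s$ in Lemma 2, which proves (a).

Let $N^\circ=N$ in (b), and $N^\circ(u)=\rho u$ in (c). In both cases, Lemma 1(b) and the hypotheses give
$$|A_s|\le(1+\delta^2)N^\circ(s),\qquad \#B(b_t,u)\le N^\circ(u)+\delta^2N^\circ(t)\quad(u\le t),$$
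$$V(t)\ge\int_0^t2uN^\circ(u)\,du-\delta^2t^2N^\circ(t).$$
With $t'=(1-\delta)t$,
$$(t^2-t'^2)|A_t|\ge V(t)-\Phi(b_t,t')\ge(t^2-t'^2)N^\circ(t')-2\delta^2t^2N^\circ(t).$$
Concavity of $N^\circ$ now gives $|A_t|\ge(1-C\delta)N^\circ(s)$.

The bound on $G_{k(t)}$ follows from this fact.

**(G)** If $N(t)\ge pL^2$, any $N(t)/2$ observations in a slab $B(b,t)$ have Gram matrix $\succeq N(t)I/400$. The same holds for outliers, with $\rho t$ in place of $N(t)$.

Indeed, by (3) and Lemma 1(b), for each unit $\hat u$ at most half of these observations have $|\hat u^Tx_i|\le0.1$. ∎

## Appendix B: Proofs of Lemmas 4 and 5

**Lemma 4.** Where $k(u)$ is constant, $V'(u)=2u|A_u|$. When $u$ decreases past a jump, each deleted observation has a residual of magnitude at least $u$. By (2), each such deletion lowers RSS by at least $u^2$, so it does not lower $V$. Therefore
$$V(t)\ge V(s)-\int_t^s2u\big(\#B(b_u,u)-K(u)\big)\,du. \tag{9}$$
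Now $\Psi(t)=\bar\Phi(0,t)-V(t)+(\Phi-\bar\Phi)(b_t,t)$. Also $|\#B(b,u)-\mu B(b,u)|\le C\sqrt LF(s)$ for $u\le s$. Together with (3) and (9), this proves (6).

Inequality (9) gives (7) directly with counts in place of $\mu$ and without $\mathcal E$. By Lemma 3(a), the symmetric difference of $B(b_{u'},u')$ and $B(b_u,u')$ lies in
$$\{|x^T(b_{u'}-b_u)|>L\|b_{u'}-b_u\|\}\ \cup\ \{\big||e-x^Tb_u|-u'\big|\le\delta L^2s\}. \tag{10}$$
Since $u'\mapsto\mu B(b_u,u')$ is concave, this set has measure at most $C\delta L^2N(s)$. By Lemma 1(b), replacing the difference of counts by the difference of measures costs at most $CL^{-17/2}F(s)$. This proves (7). Adding the $\bar\Phi$ terms and using $\mu B(b_{u'},u')\le N(u')$ gives (8). ∎

**Lemma 5.** By (3) and Lemma 1(b), for every unit $\hat u$,
$$\#\big(B(b_u,u)\cap\{|\hat u^Tx|>\lambda(u)\}\big)\le CL^{-30}F(u). \tag{11}$$

(a) By the normal equations, $S(b_u,u)=\sum_{\text{stale}}x_ir_i(b_u)$. The terms with $|\hat u^Tx_i|\le\lambda(u)$ contribute at most $u\lambda(u)K(u)$ to $\hat u^TS$. By (11) and Lemma 1(a), the others contribute at most $CuL^{-29}F(u)$.

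(b) A stale observation with $|r_i(b_u)|>(1-\gamma)u$ contributes at most $2\gamma u^2$ to $\Delta(u)$. Consider any other stale observation. It was deleted in some step $[t,s]$ with $s>u$, with a residual of magnitude above $t$. Unless it is exceptional, $|r_i(b_s)|>s-2\delta L^3s$, and so
$$|x_i^T(b_s-b_u)|>\lambda(u)\|b_s-b_u\|.$$
By (11), there are at most $3L^{21}(p+CL^{-30}F(u))\le L^{-8}F(u)$ such observations.

(c) Consider
$$H=\{(1-2\delta^2)t\le e-x^Tb_t\le(1-\delta^2)t,\ \ x^T(b_t-b_s)>s-t+2\delta^2t\}.$$
Its observations lie outside $B(b_s,s)$. They are therefore stale at level $t$, and each contributes at least $\delta^2t^2$ to $\Delta(t)$. By Lemma 1(b), $\mu H\le C\delta^{-2}\eta nt$.

Put $\lambda_0=(s-t+2\delta^2t)/\|b_t-b_s\|$. Conditioning on $x$ for the outliers gives
$$\mu H\ge cn\delta^2t\big(\mathbb P(Z>\lambda_0)-2e^{-L^2/2}\big).$$
Hence $\mathbb P(Z>\lambda_0)\le C\delta^{-4}\eta$, and $\lambda_0^2\ge2\log(1/\eta)-C\log L$. ∎

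## Appendix C: Proofs of Lemma 6 and Theorem 1

**The function $Q$.** On $[T,L]$ we have $N\ge\kappa\ge cm_*\ge pn^c$. The functions $N,\kappa,Q,h$ have bounded logarithmic derivatives with respect to $\log t$.

Suppose $Q(t)\le L^8$. Then $\kappa(t)\le L^9\sqrt{pn}=o(n)$, so $k_g\ge n/2$ and $t=o(1)$. Also $N(t)\ge\kappa(t)^2/(pL^{17})\gg m$. Therefore
$$N(t)\asymp nt,\qquad Q(t)\asymp\frac m{m_*}\Big(\frac{t_*}t\Big)^{1/2}+\Big(\frac t{t_*}\Big)^{5/2},\qquad t\le L^4t_*. \tag{12}$$
Under either hypothesis, (12) shows that $\min_{[T,L]}Q\to\infty$. It also shows that the sum of $1/\min(L^2,Q(t))$ over dyadic $t\in[T,L]$ tends to zero.

**The noise.** Doob's inequality, conditionally on $e$, gives $\mathbb E\sup_{u\le2t}\|\xi(u)\|^2\le Ct^2F(t)^2$. Sum Markov's inequality over dyadic $t$ and use Lemma 1(c). Then w.h.p.
$$\|S(b,u)-\bar S(b,u)\|\le2\min(L,\omega(u))\,uF(u)\qquad(T\le u\le L,\ \|b\|\le vu). \tag{13}$$

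**Induction.** By (5), the asserted bound on $\Psi(t)$ implies the one on $\|b_t\|$. Initially $\Psi(L)\le pL\le L^2h(L)$. Suppose the assertions hold down to $s$, and consider the step $[t,s]$.

By (6), $\Psi(t)\le CL^4s^2F(s)$. Lemma 3 shows that the step is regular and that $\|b_u\|=o(vu)$ on it. Moreover,
$$\min(L,\omega(t))\,\|b_t-b_s\|\le C\omega(t)v\delta s.$$
If $\omega(t)=L^4$, this follows from Lemma 3(a). Otherwise it follows from (12) and Lemma 5(c). Thus (8) and (13) give
$$\Psi(t)+\int_t^s2uK(u)\,du\le(1+C\delta)\,t^2h(t). \tag{14}$$

Next we bound $\Psi(u)$ in terms of $K(u)$. We have $\lambda(u)\|b_{s'}-b_u\|=o(s')$ uniformly over grid points $s'>u$. Hence Lemma 5(b) applies with some $\gamma=o(1)$. By (4), (5), (13) and Lemma 5(a),
$$\bar\Phi(0,u)-\bar\Phi(b_u,u)\le C\|b_u\|\,\|\bar S(b_u,u)\|\le o(u^2)\big(K(u)+h(u)\big).$$
Combining these bounds,
$$\Psi(u)\le o(u^2)\big(K(u)+h(u)\big)\qquad(t\le u\le s). \tag{15}$$

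Suppose that $\Psi(t)>t^2h(t)$. By (8), (13) and Lemma 3(a), throughout the step
$$\Psi(u)\ge\Psi(t)-C\delta L^{3/2}t^2h(t)\ge t^2h(t)/2.$$
Then (15) gives $K(u)/h(t)\to\infty$ uniformly. The integral in (14) therefore exceeds $C\delta t^2h(t)$, a contradiction. This proves Lemma 6.

**Theorem 1.** Take $T$ to be the last grid point. Lemma 3(b) gives $|A_T|\ge(1-C\delta)m$. An outlier in $A_T$ would have $|e_i|\le T+\|x_i\|\|b_T\|\le Cn^{-3/2}$, which Lemma 1(a) excludes. ∎

## Appendix D: Proof of Lemma 7

Write $\iota$ for any quantity that is $O(M^{-j})$ for every fixed $j$. Both $L^{-c}$ and $m/m_*$ are of this kind. Let $T_-,T,T_+$ be the grid points nearest $t_*/M^2$, $Mt_*$ and $(M+\sqrt M)t_*$.

### A. The speed limit

Apply Lemma 6 down to $T$, and (6) below $T$. This gives $\Psi(t)\le L^Ct^2F(t)$ on $[t_1,9T]$, where $N(t)\asymp nt$. The bound on $V(t_1)$ follows from the expression for $\Psi$ after (9).

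By Lemma 3, these steps are regular and $\|b_t\|\le CLT\le1/L$. Put $v_0=(\log(nt_*/p))^{-1/2}\asymp v$. Lemma 5(c), with $\eta=L^C\sqrt{p/(nt_*)}$, shows that on these steps
$$\|b_t-b_s\|\le\Big(1+\frac{C\log L}L\Big)v_0(s-t),\qquad \lambda(u)v_0=1+O\Big(\frac{\log L}L\Big). \tag{16}$$
With Lemma 6, this gives $\|b_u\|\le CM\theta$ on $[t_1,9T]$ and $\|b_s-b_{t_1}\|\le Cvs$. Only the lower bound on $\|b_{t_1}\|$ remains.

### B. The moving target

Let $W(u)=\sum_{|e_i|\le u}e_i^2$ and $z(u)=\xi(u)/W(u)$. On $[T_-,9T]$, Lemma 1(b) gives
$$W(u)=(1+O(n^{-c}))k_gq(u)\asymp m_*(u/t_*)^3.$$
Given $e$, the process $\xi$ is a Brownian motion run with the clock $W$. Thus $z$ is centered Gaussian, with $\mathrm{Cov}(z(u),z(s))=I/W(s)$ for $u\le s$. It has independent increments as the level decreases.

By Doob's inequality, w.h.p.
$$\sup_{[T_-,9T]}\|z\|\le M^4\theta,\qquad\|z(T)\|\le\theta,\qquad\sup_{[T,T_+]}\|z-z(T)\|\le\theta M^{-5/3}. \tag{17}$$
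The corresponding second moments are $O(M^6\theta^2)$, $O(M^{-3}\theta^2)$ and $O(M^{-7/2}\theta^2)$.

By a Gaussian union bound, w.h.p. $\xi$ varies by at most $C\sqrt{(p+L)\delta M^3m_*}=\iota p/\theta$ on each step $[t,s]\subset[T_-,9T]$. Lemma 1(c) and (4) then give
$$S(b,u)=W(s)(z(s)-b_s)+O(\iota p/\theta)\qquad(t\le u\le s,\ \|b-b_s\|\le\delta Ls). \tag{18}$$

### C. The fit pursues the target

In the last integral of (7), outliers contribute at most $Cns\cdot M\theta\cdot\delta Ls$ to the bracket. By (10), inliers contribute at most $Cm\delta L^2+1$. Both amounts are $\iota v^2m_*$. Hence (7), (16) and (18) give
$$\Delta(t)-\Delta(s)+\int_t^s2uK(u)\,du\le2W(s)(z(s)-b_s)^T(b_t-b_s)+\iota\delta p. \tag{19}$$

We first find a level at which $\Delta$ is negligible. Sum (19) over the steps in $[2T,4T]$. By Lemma 6, $\Delta\le M^Cp$ at these grid points, and the right sides sum to at most $M^Cp$. So some $u$ in one of these steps has $u^2K(u)\le M^Cp$.

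Lemma 5(b) applies at $u$ with $\gamma=L^{-1/2}$. Its hypothesis follows from (16) and Lemma 3(a) for $s\le2u$, and from Lemma 6 for $s>2u$. Thus $\Delta(u)\le\iota p$. By (7) and (18), the same holds at the next grid point, which lies above $T_+$.

Define the defect of a step by
$$d_s=v_0(s-t)\|z(s)-b_s\|-(z(s)-b_s)^T(b_t-b_s).$$
By (16), $d_s\ge-\iota\delta\theta^2$. By Lemma 5(a), (16) and (18), the integral in (19) is at least $2v_0(s-t)W(s)\|z(s)-b_s\|-\iota\delta p$. Therefore
$$2W(s)d_s\le\Delta(s)-\Delta(t)+\iota\delta p.$$
Sum from the grid point just found down to $T_-$. There are $O(\delta^{-1}\log M)$ steps, and $cM^{-6}\le W/m_*\le CM^3$. It follows that
$$\sum_{[t,s]\subset[T_-,T_+]}|d_s|\le\iota\theta^2. \tag{20}$$

A *pursuit sequence* $(a_s)$ moves, in the step $[t,s]$, a distance $v_0(s-t)$ in the direction of $z(s)-a_s$. It stays in place if that vector is zero. Write $b_s-a_s=(z(s)-a_s)-(z(s)-b_s)$. Then Cauchy–Schwarz gives
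$$(b_s-a_s)^T\big[(b_t-b_s)-(a_t-a_s)\big]\le d_s+\|z(s)-a_s\|\big(\|b_t-b_s\|-v_0(s-t)\big).$$
The squared step lengths sum to $\iota\theta^2$. Consider a pursuit sequence started at a grid point $s_0\le T_+$ with norm at most $M^C\theta$. By (16), (17) and (20),
$$\|b_t-a_t\|^2\le\|b_{s_0}-a_{s_0}\|^2+\iota\theta^2\qquad(T_-\le t\le s_0). \tag{21}$$

### D. The pursuit misses the origin

Put $\varrho=\theta M^{-5/3}$, and start a pursuit sequence from $b_{T_+}$ at level $T_+$. By Lemma 6, (12) and (17), its initial distance from $z(T)$ is $O(\theta M^{3/8})$.

On $[T,T_+]$, the target stays within $\varrho$ of $z(T)$, and each move is shorter than $\varrho$. While the distance to $z(T)$ is at least $4\varrho$, the move makes an angle of at most $60^\circ$ with the direction to $z(T)$. It then reduces that distance by at least a quarter of its length. Once the distance is at most $5\varrho$, it stays so.

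The available length is $v_0(T_+-T)\ge c\theta M^{1/2}$. Hence $\|a_T-z(T)\|\le5\varrho$, and (21) gives $\|b_T-z(T)\|\le6\varrho$.

Start a second pursuit sequence $a'$ from $z(T)$ at level $T$. By (21), $\|b_{T_-}-a'_{T_-}\|\le7\varrho$. The displacement $a'_{T_-}-z(T)$ is a function of the increments $z(u)-z(T)$, $u\le T$. Given $e$, it is independent of $z(T)$. Anderson's inequality, that translating a centered ball does not increase its centered Gaussian measure, yields
$$\mathbb P\big(\|a'_{T_-}\|\le\theta M^{-8/5}\big)\le\mathbb P\big(\chi_p^2\le CpM^{-1/5}\big)+o(1)\to0.$$
Finally, (16) gives $\|b_{t_1}-b_{T_-}\|\le C\theta/M^2$. Since $8/5<5/3<2$, w.h.p. $\|b_{t_1}\|\ge\theta M^{-8/5}/2\ge\theta/M^2$. ∎

## Appendix E: Proofs of Lemmas 8 and 9

**Lemma 8.** We may assume $\mathrm{RSS}_k\ge n^{-2}/3$. Put $\delta_1=(p/n)^{1/20}$. Split $\{0,\dots,k\}$ into consecutive maximal blocks on which $n_l$ and $\mathrm{RSS}_l$ stay at least $1-\delta_1$ times their initial values. There are $J\le CL/\delta_1$ blocks.

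For a block starting at $k'$, let $\varrho_{k'}$ be the minimum of $R^l$ over the block. Then $\varrho_{k'}^2\ge\mathrm{RSS}_{k'}/(2n_{k'})$. By Lemma 2, apart from $p$ indices per block,
$$|x_i^T(b^l-b^{k'})|\le\gamma\varrho_{k'}\quad\text{throughout the block},\qquad\gamma=CL^2\delta_1.$$
Define the symmetric convex sets
$$P=B(b^k,u)\cap\bigcap_{k'}B(b^{k'},\varrho_{k'}),\qquad P_-=(1-2\gamma)P,\qquad P_+=(1+\gamma)P.$$
Apart from $pJ$ indices, every observation in $A^k$ lies in $P_+$, and every deleted observation lies outside $P_-$.

We compare the measures of these sets. For inliers and for outliers, membership is determined by a standard Gaussian vector $g$ of some dimension $J'\le J+1$. Dilation by $\phi=(1+\gamma)/(1-2\gamma)$ multiplies its probability element by $\phi^{J'}e^{-(\phi^2-1)\|g\|^2/2}$. This factor is at most $e^{C\gamma L\sqrt J}$ when $\|g\|^2\ge J'-L\sqrt J$. The dilated image of the remaining region has probability at most
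$$\mathbb P(\chi^2_{J'}\le J'-L\sqrt J/2)\le e^{-cL^2}.$$
Since $\gamma L\sqrt J\le n^{-c}$, we obtain $\mu P_+\le(1+n^{-c})\mu P_-+1$. Also $pJL\le n^{-c}n_k$, so Lemma 1(b) gives $\mu P_-\ge(1-n^{-c})n_k$.

Marginals of log-concave measures are log-concave (Prékopa's theorem). Under either Gaussian law restricted to $P_-$, the residual at $b^k$ is therefore symmetric, unimodal and supported in $[-u,u]$. Thus
$$\mu(P_-\cap B(b^k,u'))\ge(u'/u)\,\mu P_-\qquad(u'\le u).$$
By Lemma 1(b), at least $(u'/u-n^{-c})n_k$ active residuals have magnitude at most $u'$. Hence
$$\mathrm{RSS}_k\le n_k\int_0^u2u'(1-u'/u+n^{-c})\,du'=(\tfrac13+n^{-c})n_ku^2.\qquad∎$$

**Lemma 9.** Assume $m\ge1$. Let observation 1 be an inlier and observation 2 an outlier. Let $\mathcal D$ be the event that $1\in A^k$ and 2 is $k$-deep. By exchangeability, the expectation in the lemma is $mk_g\mathbb E[|e_2|;\mathcal D]$.

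Write $\zeta_i=(x_i,e_i)$. Replace the first two observations by
$$\zeta_1'=\zeta_1\cos\varphi+\zeta_2\sin\varphi,\qquad\zeta_2'=-\zeta_1\sin\varphi+\zeta_2\cos\varphi.$$
This preserves $\zeta_1\zeta_1^T+\zeta_2\zeta_2^T$. It therefore preserves the least squares fit on every set containing both indices.

For $|\varphi-\pi/4|\le1/8$, both $\cos\varphi+\frac13\sin\varphi$ and $\sin\varphi+\frac13\cos\varphi$ are below one. On $\mathcal D$, the two new residuals at $b^l$ then have magnitude below $R^l$ for every $l<k$. By induction, the first $k$ deletions are unchanged and both new observations survive.

Let $\mathbb P'$ be the model in which observation 1 is also an outlier. Under $\mathbb P'$, write the first two responses as $(a\sin\varphi,a\cos\varphi)$, with $a\in\mathbb R$ and $\varphi\in[0,\pi)$. The density of $(a,\varphi)$ is $|a|e^{-a^2/2}/(2\pi)$, and the law of $(x_1,x_2)$ is invariant under the rotation. Therefore
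$$\frac1{4\sqrt{2\pi}}\,\mathbb E[|e_2|;\mathcal D]\le\mathbb P'(1,2\in A^k)\le\frac{n_k^2}{k_g(k_g+1)}.$$
The last step uses exchangeability of the outliers. ∎

## Appendix F: Proof of Theorem 2

Work on the events of Lemmas 1 and 7. Let $t_2$ be the grid point nearest $(p/n)^{4/5}$, and put $k_1=k(t_1)$ and $k_2=k(t_2)$. If $\|b\|\ge t_1$ and $t_2\le u\le t_1$, Lemma 1(b) bounds the number of inliers in $B(b,u)$ by
$$C(mu/t_1+pL)\le n^{-c}\rho u. \tag{22}$$

### A. The fit does not return

We show by induction that, for a sufficiently small constant $c_0$,
$$G_l\succeq c_0n_lI,\qquad n_l\ge\rho t_2/2\qquad(l\le k_2). \tag{23}$$
For $l\le k_1$ this follows from Lemma 7. Suppose it holds up to $k$, where $k_1\le k<k_2$. Put
$$V_l(u)=n_lu^2-\mathrm{RSS}_l,\qquad u_l=\min(t_1,R^0,\dots,R^{l-1}).$$
Then $u_{k_1}=t_1$, and $u_l>t_2$ for $l\le k_2$.

Let $\eta=n^{-c}$ be the error in Lemma 8. For $k_1\le l\le k$, that lemma shows that $V_l(u)/u^{3+6\eta}$ is nonincreasing on $u\ge\max(R^l,1/n)$. By (2), $V_{l+1}(u)\ge V_l(u)$ for $u\le R^l$. Hence
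$$V_l(u_l)\ge(u_l/t_1)^{3+6\eta}V(t_1)\ge(1-n^{-c})\tfrac23\rho u_l^3\qquad(k_1\le l\le k+1). \tag{24}$$

One deletion changes the Gram matrix by at most $C(p+L)$, so $G_{k+1}\succeq c_0n_{k+1}I/2$. The ratio $\mathrm{RSS}_l/n_l$ is nonincreasing, and it is at most $t_1^2$ at $k_1$. By (2), the fit moves by at most $Ct_1$ while the active set halves. Thus
$$\|b^l-b_{t_1}\|\le CLt_1=o(\theta/M^2),\qquad\text{so}\quad t_1\le\|b^l\|\le1/L\qquad(k_1\le l\le k+1).$$

Put $u=u_{k+1}$. By (22) and (24), $A^{k+1}$ contains at least $\rho u/2$ outliers in $B(b^{k+1},u)$. Fact (G) gives $G_{k+1}\succeq\rho uI/400$. Since $k_1\le k(u)\le k+1$, we also have $n_{k+1}\le\#B(b_u,u)\le2\rho u$. This proves (23) for $k+1$, provided $c_0\le1/800$.

For $u\in[t_2,t_1]$ and $l=k(u)$, we have $R^l\le u\le u_l$. The same monotonicity gives $V(u)\ge(1-n^{-c})\frac23\rho u^3$. With (22), it follows that $\Delta(u)\le n^{-c}nu^3$. Lemma 3(c) shows that all steps in $[t_2,t_1]$ are regular. Lemmas 5(c) and 7 then give
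$$\|b_s-b_{t_2}\|\le Cvs\qquad\text{for every grid point }s\ge t_2. \tag{25}$$

### B. Fewer than $p$ inliers survive

By Lemma 1(b), at least $cnt_2$ outliers satisfy
$$|r_j(b_{t_2})|\le t_2/10,\qquad|x_j^Tb_{t_2}|\ge\|b_{t_2}\|.$$
Each has $|e_j|\ge t_1/2$. Discard those that are exceptional in some step above $t_2$. Also discard those with $|x_j^T(b_s-b_{t_2})|>s/10$ for some grid point $s\ge t_2$. By (3), (25) and Lemma 1(b), the number discarded is at most
$$CL^{21}(n^{1-c}t_2+pL)=o(nt_2).$$
For each remaining outlier, each step $[t,s]\subset[t_2,L]$ and each $k(s)\le l<k(t)$,
$$|r_j(b^l)|\le t_2/10+s/10+\delta L^3s<t/3<R^l/3.$$
These outliers are therefore $k_2$-deep.

Let $k=n-\lceil2nt_2\rceil$. Since $|A_{t_2}|\le2\rho t_2$, we have $k\le k_2$. So w.h.p. the path reaches iteration $k$, and $\sum_{j\ k\text{-deep}}|e_j|\ge cnt_1t_2$. Lemma 9 and Markov's inequality give
$$\mathbb P(I_k\ge p)\le\frac{Cmt_2}{pt_1}+o(1)\le CL^{12/5}(p/n)^{1/5}+o(1)\to0.$$
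On the complementary event, every active set from iteration $k$ to iteration $n-p$ has at least $p$ elements and fewer than $p$ inliers. It therefore contains an outlier, as does every earlier active set. By Remark 1, all the corresponding fits are nonzero. ∎
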